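\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\R_{\ge0}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\gm}{g_{\min}}
\newcommand{\gM}{g_{\max}}
\newcommand{\gs}{g_{\rm skew}}
\newcommand{\yr}{y_{\rm ref}}
\newcommand{\dd}{\,\mathrm{d}}

\title{On order-optimal derivative-free sample-and-hold control\\
with prescribed performance under time-varying gain matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tracking with prescribed performance from noisy output samples is studied for
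nonlinear multivariable systems with relative degree $r\ge2$, stable internal
dynamics and a positive definite gain matrix with known bounds. For a linear
zero-order hold feedback that uses the last $r$ samples, explicit conditions
on the sampling period, the noise and the initial error are shown to guarantee
the objective. A converse theorem covers all sampled-data controllers: if drift
and gain may vary arbitrarily within their bounds, the worst-case error of this
feedback is optimal up to a factor depending only on $r$. In this sense, the
largest admissible sampling period for tolerance $\psi$, drift bound $M$, gain
ratio $\rho$ and zero initial error has order $(\psi/M)^{1/r}\rho^{-1}$ for
symmetric gains, and order $(\psi/M)^{1/r}\rho^{-2}$ for general gains with at
least two inputs. Exact samples of the derivatives do not improve these orders.
The optimal noise amplification has order $\rho^{r-1}$, $\rho^{r-1/2}$ and
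$\rho^{2r-1}$ for scalar, symmetric and general gains, respectively.
\end{abstract}

\section{Introduction}
The problem treated in this paper is the following. A nonlinear system with $m$
inputs and $m$ outputs has relative degree $r\ge2$ and stable internal dynamics,
and only worst-case bounds on its drift and gain matrix are known. Its output
$y$ is to track a reference $\yr$ subject to four requirements:
\begin{enumerate}[label=(\roman*)]
\item\label{o1} $\|y(t)-\yr(t)\|<\psi(t)$ for all $t\ge0$, where the boundary
$\psi$ is prescribed,
\item\label{o2} no derivative of $y$ is measured,
\item\label{o3} $y$ is measured only at the times $k\tau$, with an error of norm
at most $\nu$,
\item\label{o4} the restrictions on $\tau$ and $\nu$ are, up to factors depending
only on $r$, necessary for any controller that relies on the worst-case bounds
alone.
\end{enumerate}

Requirement \ref{o1} is met by funnel control
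\citep{IlchRyanSang02,BergIlchRyan21}, which uses the output and its first $r-1$
derivatives in continuous time. Requirement \ref{o2} has been added by means of
filters \citep{IlchRyanTown07,SchaBerg26}, pre-compensators \citep{Lanz22} and,
for Euler--Lagrange systems, a difference quotient \citep{PaulJagt26}. These
guarantees need continuous measurements.

A zero-order hold (ZoH) controller that achieves \ref{o1} from samples of the
output and its derivatives is due to \citet{LanzDenn24}. The work closest to ours
is \citet{Lanz24}, where the derivative is replaced by a backward difference. Its
Theorem~4.1 achieves \ref{o1}--\ref{o3} for $r=2$, $\nu=0$ and an error that
vanishes at the first two samples. Higher relative degree is left open there,
and optimality of the sampling rate is not discussed. Outside funnel control,
finite differences are well established, both for linear stabilising feedback
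\citep{Kara08,FrenIlchMuel09,SeliFrid18} and for sliding mode control.
In particular, \citet{Leva07} obtains, for $m=1$ and any $r$, an accuracy of order
$\tau^r$ without noise and of order $\nu$ with noise. These orders in $\tau$ and
$\nu$, for fixed gain bounds, are therefore known.

Less is known about requirement \ref{o4}. \citet{Haim22} point out that an upper
bound on the gain is needed under sampling. Lower bounds on the accuracy are
commonly derived from two disturbances which the controller cannot tell apart,
see e.g.\ \citet{Zapf26}. That argument does not detect the uncertainty of the
gain. For random gains, limits to stabilisation are described by the uncertainty
threshold principle \citep{AthaKuGers77} and by control capacity
\citep{RanaSaha19}. We know of no earlier result that determines how the necessary
sampling rate for \ref{o1} depends on the bounds of an uncertain gain matrix.

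The present paper determines this dependence and achieves \ref{o1}--\ref{o4}.
Suppose that the drift of the error equation is bounded by $M$, that the gain
satisfies $\langle z,Gz\rangle\ge\gm\|z\|^2$ and $\|G\|\le\gM$, and that both may
vary arbitrarily in time. Let $\rho=\gM/\gm$. Up to factors depending only on
$r$, the least worst-case error from a zero initial error is
\begin{equation}\label{eq:table}
\begin{array}{ll}
M\rho^{r}\tau^r+\rho^{r-1}\nu & \text{for } m=1,\\[2pt]
M\rho^{r}\tau^r+\rho^{r-1/2}\nu & \text{for } m\ge2 \text{ and symmetric } G,\\[2pt]
M\rho^{2r}\tau^r+\rho^{2r-1}\nu & \text{for } m\ge2 \text{ and general } G.
\end{array}
\end{equation}
We prove one formula that also covers every intermediate bound on the
skew-symmetric part of $G$. The upper bound is attained by a linear ZoH feedback.
It carries over to nonlinear systems whose bounds hold only locally and, for
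sufficiently fast sampling and small noise, to arbitrary initial errors inside
the funnel. The lower bound holds for controllers with arbitrary nonlinearity,
memory, amplitude and hold function.

Three ingredients are borrowed. The use of a Lyapunov--Krasovskii functional for
the finite difference remainder follows the artificial delay literature, cf.\
\citet{SeliFrid18}. Cocoercivity, and the resulting gap between $\rho$ and
$\rho^2$, are familiar from the forward step method for monotone operators, cf.\
\citet{RyuBoyd16}. The second moment calculation for a random gain is the one
behind the uncertainty threshold principle. Our converse combines it with a
stopping rule which conceals the random gain in the measurement noise.

Section~\ref{sec:problem} states the problem and Section~\ref{sec:design}
develops the controller. The results are in Section~\ref{sec:main}, followed by
examples in Section~\ref{sec:ex} and open questions in Section~\ref{sec:concl}.
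The longer proofs are in the appendix.

\medskip\noindent\textbf{Notation.}
$\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and
$\|\cdot\|_\infty$ is the essential supremum norm. $W^{k,\infty}$ consists of the
functions which are essentially bounded together with their first $k$ weak
derivatives. $\Ex$ denotes expectation. Throughout, $n:=r-1\ge1$ and $t_k:=k\tau$
for $k=0,1,\dots$

\section{Problem statement}\label{sec:problem}

\subsection{System class}
With $\chi(y):=(y,\dot y,\dots,y^{(n)})$, the systems have the form
\begin{equation}\label{eq:sys}
\begin{aligned}
y^{(r)}&=f(d,\chi(y),\eta)+g(d,\chi(y),\eta)\,u, &\quad \chi(y)(0)&=y^0\in\R^{rm},\\
\dot\eta&=h(\eta,\chi(y)), & \eta(0)&=\eta^0\in\R^l .
\end{aligned}
\end{equation}
Here $u(t),y(t)\in\R^m$, the functions $f,g,h$ are continuous, and the
disturbance $d$ is measurable and essentially bounded. Solutions are understood
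in the sense of Carath\'eodory. The assumptions are those of \citet{Lanz24},
written for general $r$.

\begin{ass}\label{ass:g}
$\langle z,g(x)z\rangle>0$ for all arguments $x$ and all $z\neq0$. Symmetry is
not required.
\end{ass}

\begin{ass}\label{ass:bibs}
For each $c_0>0$ there is $c_1>0$ such that $\|\eta\|_\infty\le c_1$ for every
solution of $\dot\eta=h(\eta,x)$, $\eta(0)=\eta^0$, on any interval $[0,t')$ on
which $x$ is continuous with $\|x\|_\infty\le c_0$.
\end{ass}

\subsection{Control objective}
Let $\yr\in W^{r,\infty}(\Rp,\R^m)$ and $e:=y-\yr$. The controller receives
\[
z_k=e(t_k)+\nu_k,\qquad \|\nu_k\|\le\nu ,
\]
where the noise $(\nu_k)$ is otherwise arbitrary. For a boundary
$\psi\in W^{1,\infty}(\Rp,\R)$ with $\psi_{\min}:=\inf\psi>0$, the objective is
\begin{equation}\label{eq:obj}
\|e(t)\|<\psi(t)\qquad\text{for all }t\ge0 .
\end{equation}
In \ref{o4} we compare with all \emph{sampled-data controllers}. By this we mean
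any sequence of maps, the $k$-th of which assigns to $(z_0,\dots,z_k)$ an
integrable input on $[t_k,t_{k+1})$. No regularity of these maps is assumed.

\section{Controller design}\label{sec:design}

\subsection{Preliminary calculations}
For $0<\gm\le\gM$ and $0\le\gs\le(\gM^2-\gm^2)^{1/2}$, with $\gs:=0$ if $m=1$,
let
\[
\cG:=\bigl\{G\in\R^{m\times m}\ \big|\ \langle z,Gz\rangle\ge\gm\|z\|^2\ \ \forall z,\quad
\|G\|\le\gM,\quad \tfrac12\|G-G^\top\|\le\gs\bigr\}.
\]
The first lemma is the usual worst-case estimate, cf.\ \citet{LanzDenn24},
extended by the bound $\gs$.

\begin{lemma}\label{lem:bounds}
For every $b>0$ there are $M>0$ and $\gm,\gM,\gs$ as above with the following
property. If a solution of \eqref{eq:sys} satisfies
$\max_{j\le n}\|e^{(j)}\|\le b$ on $[0,t')$, then almost everywhere on this
interval
\begin{equation}\label{eq:err}
e^{(r)}(t)=F(t)+G(t)u(t),\qquad \|F(t)\|\le M,\quad G(t)\in\cG .
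\end{equation}
\end{lemma}
\begin{proof}
Put $F=f(d,\chi(y),\eta)-\yr^{(r)}$ and $G=g(d,\chi(y),\eta)$. By
Assumption~\ref{ass:bibs} the arguments stay in a fixed compact set. Continuity
and Assumption~\ref{ass:g} give $M$, $\gm$ and $\gM$. Let $A=(G-G^\top)/2$, and
let $z$ be a complex unit eigenvector of $A$ for the eigenvalue $i\|A\|$. Then
$\gM^2\ge|z^*Gz|^2\ge\gm^2+\|A\|^2$. Hence $\gs=(\gM^2-\gm^2)^{1/2}$ is always a
valid choice.
\end{proof}

If \eqref{eq:err} holds without any restriction on $e$, we allow $b=\infty$. The
uncertainty of the gain enters the results through
\begin{equation}\label{eq:kappa}
\rho:=\frac{\gM}{\gm},\qquad \omega:=\frac{\gs}{\gm},\qquad
\kappa:=(\sqrt\rho+\omega)^2,\qquad
\vartheta:=\begin{cases}1,&m=1,\\ \sqrt\kappa,&m\ge2.\end{cases}
\end{equation}
For symmetric gains $\kappa=\rho$. If nothing is known about the skew-symmetric
part and $m\ge2$, then $\omega^2=\rho^2-1$ and $\rho^2\le\kappa\le4\rho^2$. The
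number $\kappa\gm$ is a cocoercivity constant of $\cG$.

\begin{lemma}\label{lem:coco}
$\|Gz\|^2\le\kappa\gm\langle z,Gz\rangle$ for all $G\in\cG$ and $z\in\R^m$.
\end{lemma}
\begin{proof}
Let $q=\langle z,Gz\rangle$, and let $G_s$ and $A$ be the symmetric and
skew-symmetric parts of $G$. Then $\|G_sz\|^2\le\|G_s\|q\le\rho\gm q$ and
$\|Az\|^2\le\gs^2\|z\|^2\le\omega^2\gm q$. Add the square roots.
\end{proof}

For $\lambda>0$ define the auxiliary errors
$e_j:=(\frac{\mathrm d}{\mathrm dt}+\lambda)^{j-1}e$, $j=1,\dots,r$, and
\[
\varepsilon_0:=2^r\max_{0\le j\le n}\lambda^{-j}\|e^{(j)}(0)\| .
\]

\begin{lemma}\label{lem:chain}
Let $B\ge\varepsilon_0$. Then $\|e_r(0)\|\le\lambda^nB/2$. If
$\|e_r\|\le\lambda^nB$ on $[0,t')$, then $\|e^{(j)}\|\le(2\lambda)^jB$ on
$[0,t')$ for $j=0,\dots,n$.
\end{lemma}
\begin{proof}
The binomial formula gives
$\|e_j(0)\|\le(2\lambda)^{j-1}2^{-r}B\le\lambda^{j-1}B/2$. From
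$\dot e_j=-\lambda e_j+e_{j+1}$, variation of constants and downward induction
yield $\|e_j\|\le\lambda^{j-1}B$. Now use
$e^{(j)}=\sum_{i=0}^j\binom ji(-\lambda)^{j-i}e_{i+1}$.
\end{proof}

As in \citet{Lanz24}, derivatives are replaced by backward differences. With
$\nabla z_k:=(z_k-z_{k-1})/\tau$, the substitute for $e_r$ is
\[
E_k:=(\nabla+\lambda)^nz_k=\sum_{j=0}^n\binom nj\lambda^{n-j}\nabla^jz_k,
\qquad k\ge n .
\]
We have $\|\nabla^j\nu_k\|\le(2/\tau)^j\nu$ and
$\nabla^je(t_k)=\int_{[0,1]^j}e^{(j)}(t_k-\tau(\theta_1+\dots+\theta_j))\dd\theta$.
Thus $\nabla^je(t_k)$ is an average of values of $e^{(j)}$ on $[t_{k-n},t_k]$,
and for $t\in[t_k,t_{k+1})$
\begin{equation}\label{eq:fd}
\|E_k-e_r(t)\|\le\int_{t_{k-n}}^t\sum_{j=0}^n\binom nj\lambda^{n-j}
\|e^{(j+1)}(\sigma)\|\dd\sigma+\Bigl(\lambda+\frac2\tau\Bigr)^n\nu .
\end{equation}

\subsection{Design parameters}
Fix $b$ and the corresponding bounds from Lemma~\ref{lem:bounds}. We choose
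\begin{equation}\label{eq:par}
c_r:=40\,r\,3^r,\qquad \lambda:=\frac1{c_r\kappa\tau},\qquad
\beta:=\frac1{6r\kappa\gm\tau}.
\end{equation}
The error bound that we shall establish is
\begin{equation}\label{eq:B}
B:=\max\bigl\{\varepsilon_0,\ M(c_r\kappa\tau)^r,\
5\vartheta(3c_r\kappa)^{r-1}\nu\bigr\}.
\end{equation}

\subsection{The zero-order hold feedback}
The input is zero until $r$ samples are available, and linear in the last $r$
samples afterwards:
\begin{equation}\label{eq:zoh}
u(t)=\begin{cases}0,&k<n,\\-\beta E_k,&k\ge n,\end{cases}
\qquad t\in[t_k,t_{k+1}).
\end{equation}
This law depends only on $r$, $\tau$ and the gain bounds. It does not use $M$,
$\nu$ or $\psi$.

\section{Main results}\label{sec:main}
The first theorem establishes feasibility of \eqref{eq:zoh}.

\begin{theorem}\label{thm:up}
Consider \eqref{eq:sys} with $r\ge2$ under Assumptions~\ref{ass:g}
and~\ref{ass:bibs}, and let $\yr\in W^{r,\infty}(\Rp,\R^m)$. Let $b$, $M$, $\cG$
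be as in Lemma~\ref{lem:bounds}, and let $\lambda,\beta,B$ be given by
\eqref{eq:par} and \eqref{eq:B}. Assume
\begin{equation}\label{eq:bcond}
\max\{1,(2\lambda)^{r-1}\}\,B\le b .
\end{equation}
Then, for every noise sequence bounded by $\nu$, the closed loop \eqref{eq:sys},
\eqref{eq:zoh} has a solution. Every maximal solution is global and bounded, and
satisfies
\[
\|e^{(j)}\|_\infty\le(2\lambda)^jB\quad(j=0,\dots,r-1),\qquad
\|u\|_\infty\le10\cdot3^r\lambda^rB/\gm .
\]
In particular, the objective \eqref{eq:obj} is achieved if $B<\psi_{\min}$.
\end{theorem}

The proof is in Appendix~\ref{app:up}. Suppose that the middle term in
\eqref{eq:B} is the largest. Then the input bound is $10\cdot3^rM/\gm$, whatever
$\tau$ and $\kappa$ are. Moreover, $(2\lambda)^nB=2^nM^{n/r}B^{1/r}$, so that
\eqref{eq:bcond} follows from $B<\psi_{\min}$ if the funnel is narrow enough.

For the converse we regard \eqref{eq:err} itself as the plant. We call
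$(F,G,(\nu_k))$ \emph{admissible data} if $F$ and $G$ are measurable,
$\|F(t)\|\le M$, $G(t)\in\cG$ and $\|\nu_k\|\le\nu$. This plant belongs to the
class \eqref{eq:sys}, with $b=\infty$. Indeed, take $\yr=0$, $h=0$, $d=(F,G)$ and
$f=F$, and let $g$ be the nearest point projection of $G$ onto the compact convex
set $\cG$. Put
\[
\cA:=\max\bigl\{M(\kappa\tau)^r,\ \vartheta\kappa^{r-1}\nu\bigr\}.
\]

\begin{theorem}\label{thm:low}
Let $r\ge2$, $m\ge1$, $M,\tau>0$ and $\nu\ge0$, and fix any initial state of
\eqref{eq:err}. For every sampled-data controller and every index $k_0$,
\[
\sup_{\text{\rm admissible data}}\ \ \sup_{t\ge t_{k_0}}\|e(t)\|\ \ge\
(512\,r)^{-r}\cA .
\]
For $\nu=0$ this remains true if the controller receives the whole state
$\chi(e)(t_k)$ in place of $z_k$.
\end{theorem}

The proof is in Appendix~\ref{app:low}. It uses a random gain whose mean is of
order $\gm$ and whose second moment is of order $\kappa\gm^2$. The large second
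moment forces the controller to keep its input small, and the small mean then
makes braking slow. Together, the two theorems settle \ref{o4}.

\begin{corollary}\label{cor:minimax}
Consider \eqref{eq:err} with $r\ge2$ and zero initial state. Let $R^*$ be the
infimum over all sampled-data controllers of the supremum of $\|e\|_\infty$ over
all admissible data. Then
\[
(512\,r)^{-r}\cA\le R^*\le(3c_r)^r\cA .
\]
Suppose further that $\psi(t)\to\psi_{\min}$ as $t\to\infty$. The feedback
\eqref{eq:zoh} achieves \eqref{eq:obj} for all admissible data if
\[
\tau<\frac1{c_r\kappa}\Bigl(\frac{\psi_{\min}}M\Bigr)^{1/r}
\quad\text{and}\quad
\nu<\frac{\psi_{\min}}{5(3c_r)^{r-1}\vartheta\kappa^{r-1}},
\]
and no sampled-data controller does so if
\[
\tau>\frac{512\,r}{\kappa}\Bigl(\frac{\psi_{\min}}M\Bigr)^{1/r}
\quad\text{or}\quad
\nu>\frac{(512\,r)^r\psi_{\min}}{\vartheta\kappa^{r-1}} .
\]
\end{corollary}
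\begin{proof}
Apply Theorem~\ref{thm:up} with $b=\infty$ and $\varepsilon_0=0$. Apply
Theorem~\ref{thm:low} with $k_0=0$ for the bound on $R^*$, and with
$k_0\to\infty$ for the last claim.
\end{proof}

Inserting the values of $\kappa$ noted after \eqref{eq:kappa} gives
\eqref{eq:table}. All constants are independent of $m$.

The term $\varepsilon_0$ in \eqref{eq:B} restricts the initial error. This
restriction can be removed by a correction of the reference during an initial
phase, at the price of less explicit constants.

\begin{corollary}\label{cor:init}
Consider \eqref{eq:sys} with $r\ge2$ under Assumptions~\ref{ass:g}
and~\ref{ass:bibs}, with $\yr$ and $\psi$ as in Section~\ref{sec:problem}. Let
$\delta_0,b_0>0$ be known numbers with
\[
\|e(0)\|\le\psi(0)-3\delta_0,\qquad \max_{j\le n}\|e^{(j)}(0)\|\le b_0 .
\]
There is $b_1>0$, depending only on $r,\psi,\delta_0,b_0$, such that the following
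holds with the bounds of Lemma~\ref{lem:bounds} for $b=b_1+1$. If $\tau$ and
$\nu/\tau^{r-1}$ are sufficiently small, uniformly in such initial values, then
$z_0,\dots,z_{r-1}$ determine a smooth function $w$, vanishing for $t\ge1$, such
that \eqref{eq:zoh} applied to the samples $z_k-w(t_k)$ achieves \eqref{eq:obj}.
Moreover, with $C$ depending only on $r$,
\[
\|e-w\|_\infty\le C\max\bigl\{(M+b_1)(\kappa\tau)^r,\ \vartheta\kappa^{r-1}\nu\bigr\}.
\]
\end{corollary}

The proof, including the construction of $w$, is in Appendix~\ref{app:init}.

\section{Examples}\label{sec:ex}
Both examples evaluate the bounds for $r=2$, $b=\infty$ and zero initial error.

\begin{example}
For $k\ge1$ the feedback reads
\[
u(t)=-\frac1{12\kappa\gm\tau}\Bigl(\frac{z_k-z_{k-1}}\tau+\frac{z_k}{720\kappa\tau}\Bigr).
\]
Without noise it achieves \eqref{eq:obj} for all
$\tau<\tau_1:=\sqrt{\psi_{\min}/M}/(720\kappa)$.

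We compare this with the sampling condition in \citet[Section~3.2]{Lanz24}, using
the same worst-case bounds and $M=f_{\max}+\|\ddot y_{\rm ref}\|_\infty$. In the
notation of that paper, where $\varphi=1/\psi$, the condition requires
$\beta\gm\inf\varphi>2\kappa_0$ and $\tau\le\kappa_0/\kappa_1^2$. There
$\kappa_0\ge M/\psi_{\min}$ and
$\kappa_1\ge\|\varphi\|_\infty\beta\gM>2\rho\kappa_0$. It therefore implies
$\tau<\tau_2:=\psi_{\min}/(4\rho^2M)$, and
\[
\frac{\tau_1}{\tau_2}=\frac{\rho^2}{180\,\kappa}\sqrt{\frac M{\psi_{\min}}} .
\]
This ratio tends to infinity as the funnel narrows. For symmetric gains it also
grows linearly in $\rho$. Our numerical constants have not been optimised, and for
wide funnels and small $\rho$ the earlier condition may allow the larger period.
\end{example}

\begin{example}
Let $\rho=100$. For $m=1$ we have $\kappa=100$, and the noise factor in $\cA$ is
$\vartheta\kappa=100$. For $m=2$ and a symmetric gain, such as an inverse inertia
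matrix, $\kappa$ is unchanged but $\vartheta\kappa=1000$. For $m=2$ without
information on the skew-symmetric part, $\kappa\approx1.2\cdot10^4$ and
$\vartheta\kappa\approx1.3\cdot10^6$. Thus $\gm$ and $\gM$ are the same in all
three cases, but knowledge of symmetry increases the certified sampling period by
a factor of about $120$.
\end{example}

\section{Conclusion and outlook}\label{sec:concl}
A linear feedback of $r$ noisy output samples achieves tracking with prescribed
performance for every relative degree $r\ge2$, under the conditions of
Theorem~\ref{thm:up} or Corollary~\ref{cor:init}. On the class \eqref{eq:err} its
error is optimal simultaneously in the sampling period, the noise level, the drift
bound and the three gain bounds, up to a factor depending only on $r$.

Two questions remain open. The constants in Corollary~\ref{cor:minimax} are far
apart, and we have not determined their true growth in $r$. Also, the lower bound
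uses rapidly varying gains, which the class \eqref{eq:sys} permits. It makes no
claim about constant or slowly varying gains, for which identification may reduce
the dependence on $\kappa$.

\appendix
\section{Proof of Theorem~\ref{thm:up}}\label{app:up}
Write $s:=e_r$ and put
\[
S:=\lambda^nB,\qquad L:=r\tau,\qquad a:=\frac{\beta\gm}2,\qquad
\delta:=\frac S{4\vartheta}.
\]
By \eqref{eq:par}, \eqref{eq:B} and $\lambda+2/\tau\le3/\tau=3c_r\kappa\lambda$,
\begin{equation}\label{eq:id}
\beta\kappa\gm L=\frac16,\quad aL=\frac1{12\kappa},\quad
2\cdot3^n\lambda=\frac a5,\quad M\le\lambda S,\quad
\Bigl(\lambda+\frac2\tau\Bigr)^n\nu\le\frac S{5\vartheta}.
\end{equation}

\emph{Step 1. Reduction to an estimate of $s$.}
The input is constant on each sampling interval. By Carath\'eodory's theorem,
solutions exist and extend to maximal ones. Fix a maximal solution on
$[0,t_{\max})$. If $(\chi(y),\eta)$ is bounded, then $t_{\max}=\infty$. Since
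$\|s(0)\|\le S/2$ by Lemma~\ref{lem:chain},
\[
t^*:=\sup\{t<t_{\max}\mid\|s\|\le S\text{ on }[0,t]\}>0 .
\]
On $[0,t^*)$, Lemma~\ref{lem:chain} and \eqref{eq:bcond} give
$\|e^{(j)}\|\le(2\lambda)^jB\le b$ for $j\le n$, so \eqref{eq:err} holds there. We
shall prove
\begin{equation}\label{eq:goal}
\|s\|^2\le\tfrac9{10}S^2\quad\text{and}\quad\|u\|\le\tfrac32\beta S
\qquad\text{on }[0,t^*).
\end{equation}
By continuity, \eqref{eq:goal} implies $t^*=t_{\max}$. Then $\eta$ is bounded by
Assumption~\ref{ass:bibs}, and so $t_{\max}=\infty$. Since
$\frac32\beta S=10\cdot3^r\lambda^rB/\gm$, the theorem follows. From now on all
times are smaller than $t^*$, and differential relations hold almost everywhere.

\emph{Step 2. The perturbation terms.}
By Step~1 and \eqref{eq:id},
\begin{equation}\label{eq:pert}
\|F\|+\sum_{j<n}\binom nj\lambda^{n-j}\|e^{(j+1)}\|
\le\lambda S+2(3^n-2^n)\lambda S\le\frac{aS}5 .
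\end{equation}
Hence
\begin{equation}\label{eq:sdot}
\dot s=Gu+J,\qquad\|J\|\le aS/5 .
\end{equation}
As $u=0$ on $[0,t_n)$, we get $\|s(t)\|\le S/2+aLS/5\le3S/4$ for $t\le t_n$. We
may therefore assume $t^*>t_n$.

Let $p(t):=\|G(t)u(t)\|$, with $p(t):=0$ for $t<0$, and
\[
I(t):=\int_{t-L}^tp(\sigma)\dd\sigma,\qquad Q(t):=\int_{t-L}^tp(\sigma)^2\dd\sigma .
\]
For $k\ge n$ and $t\in[t_k,t_{k+1})$ put $E(t):=E_k$. Since $t-t_{k-n}\le L$,
the estimates \eqref{eq:fd}, \eqref{eq:pert} and \eqref{eq:id} and the inequality
$\vartheta\le\kappa$ give
\begin{equation}\label{eq:Es}
\|E-s\|\le I+\frac S{60\kappa}+\frac S{5\vartheta}\le I+\delta
\qquad\text{for }t\ge t_n .
\end{equation}

\emph{Step 3. The input bound.}
We show $\|E_k\|\le3S/2$ by induction on $k\ge n$. The number $I(t_k)$ involves
only earlier inputs. As $\gM\le\kappa\gm$, the induction hypothesis gives
$I(t_k)\le\beta\kappa\gm L\cdot3S/2=S/4$. By \eqref{eq:Es},
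$\|E_k\|\le S+S/4+S/4$. This proves the second part of \eqref{eq:goal}. It also
shows $I\le S/4$ at all times, and hence $\|E-s\|\le S/2$ for $t\ge t_n$.

\emph{Step 4.a. The case $m=1$.}
If $t\ge t_n$ and $|s(t)|\ge3S/4$, then $E(t)$ has the sign of $s(t)$ and
$|E(t)|\ge S/4$. By \eqref{eq:sdot},
\[
\frac{\mathrm d}{\mathrm dt}|s|\le-\beta\gm\frac S4+\frac{aS}5
=-\frac{aS}2+\frac{aS}5<0 .
\]
Since $|s(t_n)|\le3S/4$, we obtain $|s|\le3S/4$ throughout, which gives
\eqref{eq:goal}.

\emph{Step 4.b. The case $m\ge2$.}
Now $\kappa\delta^2=S^2/16$. For $t\ge t_n$ define $q:=\langle E,GE\rangle$ and
\[
V(t):=\tfrac12\|s(t)\|^2+\int_{t-L}^t(\sigma-t+L)\,p(\sigma)^2\dd\sigma .
\]
Writing $s=E-(E-s)$ and using \eqref{eq:sdot} and \eqref{eq:Es}, we find
\[
\dot V\le-\beta q+pI+p\delta+\tfrac15aS^2+Lp^2-Q .
\]
Lemma~\ref{lem:coco} gives $p^2\le\beta^2\kappa\gm q$. By Young's inequality and
\eqref{eq:id},
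\[
pI\le\tfrac12Lp^2+\tfrac12Q,\qquad
\tfrac32Lp^2\le\tfrac14\beta q,\qquad
p\delta\le\tfrac14\beta q+2a\kappa\delta^2 .
\]
Since $\frac12\beta q\ge a\|E\|^2$, it follows that
\[
\dot V\le-a\|E\|^2-\tfrac12Q+2a\kappa\delta^2+\tfrac15aS^2 .
\]
On the other hand, \eqref{eq:Es} and $I^2\le LQ$ give
\[
V\le\|E\|^2+(I+\delta)^2+LQ\le\|E\|^2+3LQ+2\delta^2 .
\]
As $3aL\le\frac12$ and $\kappa\ge1$, we conclude
\[
\dot V\le-aV+4a\kappa\delta^2+\tfrac15aS^2=-a\bigl(V-\tfrac9{20}S^2\bigr).
\]
Finally, $V(t_n)=\frac12\|s(t_n)\|^2\le\frac9{32}S^2$. Hence $V\le\frac9{20}S^2$
on $[t_n,t^*)$, and \eqref{eq:goal} follows. \qed

\section{Proof of Theorem~\ref{thm:low}}\label{app:low}
Fix the controller and let $R$ be the double supremum in the theorem. We may
assume $R<\infty$. Let $\mathbf e$ be the first unit vector of $\R^m$. Admissible
data on a bounded interval can always be continued admissibly, so it suffices to
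construct them on bounded intervals.

\emph{Step 1. The case $\kappa<512$.}
Fix the data up to $t_{k_0}$, including $\nu_{k_0}$. This determines the input on
$[t_{k_0},t_{k_0+1})$. On this interval take $G=\gm I_m$ and $F=\pm M\mathbf e$.
At $t_{k_0+1}$ the two errors differ by $2M\tau^r\mathbf e/r!$, and their $n$-th
derivatives differ by $2M\tau\mathbf e$. Hence $R\ge M\tau^r/r!$.

If $\nu>0$, let $\bar e$ be the error for $F=0$, $G=\gm I_m$ and zero noise. Choose
a smooth $\phi:\Rp\to[0,\nu]$ with $|\phi^{(r)}|\le M$, which vanishes near $0$ and
equals $\nu$ for large $t$. For $F=\pm\phi^{(r)}\mathbf e$ and
$\nu_k=\mp\phi(t_k)\mathbf e$ the samples and inputs are unchanged, and
$e=\bar e\pm\phi\mathbf e$. Hence $R\ge\nu$.

Since $r!\le r^r$ and $\vartheta\le\kappa$, these two bounds prove the theorem for
$\kappa<512$. From now on $\kappa\ge512$. As $\kappa\le4\rho^2$, we have $\rho>2$.

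\emph{Step 2. A random gain.}
Let $\pi$ be the identity if $m=1$. If $m\ge2$, let $\pi$ be the projection onto
the first two coordinates, which we identify with $\mathbb C$. We define a random
number $\xi$ with two values such that, for each value and each $u\in\R^m$, there
is $G(\xi,u)\in\cG$, Borel measurable in $u$, with
\[
\pi\,G(\xi,u)u=\gm\,\xi\,\pi u .
\]
If $m>2$, the matrix is block diagonal with second block $\gm I_{m-2}$.
\begin{enumerate}[label=(\alph*)]
\item If $m=1$, then $\kappa=\rho$. Let $\xi=\rho$ with probability $1/(\rho-1)$
and $\xi=1$ otherwise, and take $G=\gm\xi$. Then $\Ex\xi=2$ and
$\Ex\xi^2=\rho+2$.
\item If $m\ge2$ and $\omega^2\ge\rho$, then $\kappa\le4\omega^2$. Let
$\xi=1\pm i\omega$ with equal probabilities, and let the first block be
multiplication by $\gm\xi$. Its symmetric part is $\gm I_2$, its skew-symmetric
part has norm $\gs$, and its norm is $\gm\sqrt{1+\omega^2}\le\gM$. Here
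$\Ex\xi=1$ and $\Ex|\xi|^2=1+\omega^2$.
\item If $m\ge2$ and $\omega^2<\rho$, then $\kappa\le4\rho$. Let
$\xi=2\pm i\sqrt{\rho-2}$ with equal probabilities. In the orthonormal basis
$(\pi u,\,i\pi u)/|\pi u|$ take the first block
\[
\gm\begin{pmatrix}2&\pm\sqrt{\rho-2}\\ \pm\sqrt{\rho-2}&\rho-1\end{pmatrix},
\]
and take $\gm I_2$ if $\pi u=0$. The displayed matrix is symmetric with
eigenvalues $\gm$ and $\gM$. Here $\Ex\xi=2$ and $\Ex|\xi|^2=\rho+2$.
\end{enumerate}
Put $\mu:=\Ex\xi$ and $\zeta:=\xi/\mu$. In all three cases
\begin{equation}\label{eq:zeta}
\Ex\zeta=1,\qquad K:=\Ex|\zeta|^2\ge\frac\kappa{16}\ge32,\qquad
|\zeta-1|\le D:=\frac\kappa\vartheta .
\end{equation}
Consequently, for deterministic $x$ and $p$,
\begin{equation}\label{eq:mom}
\Ex|x+\zeta p|^2\ge|x|^2-2|x||p|+K|p|^2 .
\end{equation}
Let $v:=\pi e^{(n)}$ and $\tilde u:=\mu\gm\pi u$. We say that \emph{$\zeta$ is
used} on an interval if $G(t)=G(\mu\zeta,u(t))$ there. In that case
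$\dot v=\pi F+\zeta\tilde u$. Let $\zeta_0,\zeta_1,\dots$ be independent copies
of $\zeta$.

\emph{Step 3. The largest value of $|v|$.}
Let $W$ be the supremum of $|v(t)|$ over all admissible data and all
$t\ge t_{k_0}$. The first comparison in Step~1 gives $W\ge M\tau$. We show that
$W<\infty$.

Take any admissible data and any $t\in[t_k,t_{k+1})$ with $k\ge k_0$. On
$[t,t_{k+1})$ replace $(F,G)$ once by $(0,\gm I_m)$ and once by $(0,2\gm I_m)$.
Both choices are admissible, and neither changes the input on this interval. Call
the resulting errors $e_{\rm a}$ and $e_{\rm b}$. On $[t,t_{k+1}]$ the function
$2e_{\rm a}-e_{\rm b}$ has zero $r$-th derivative, so it is the Taylor polynomial
of degree $n$ of $e$ at $t$.

For $t=t_k$ this polynomial is bounded by $3R$ on an interval of length $\tau$.
Thus $|v(t_k)|\le W_0$, where $W_0$ depends only on $R$, $r$ and $\tau$. This
holds for all admissible data and all $k\ge k_0$. For general $t$ we then obtain
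\[
|v(t)|=\bigl|\pi\bigl(2e_{\rm a}^{(n)}-e_{\rm b}^{(n)}\bigr)(t_{k+1})\bigr|\le3W_0 .
\]

\emph{Step 4. We show $W\ge KM\tau/6$.}
From $t_{k_0}$ on, take $F=M\mathbf e$ and zero noise, and use $\zeta_j$ on
$[t_{k_0+j},t_{k_0+j+1})$. Let $p_j$ be the integral of $\tilde u$ over this
interval, and let $v_j:=v(t_{k_0+j})$. Both are functions of
$\zeta_0,\dots,\zeta_{j-1}$, and
\[
v_{j+1}=v_j+M\tau+\zeta_jp_j,\qquad|v_j|\le W .
\]
Put $\bar p_N:=\frac1N\sum_{j<N}\Ex|p_j|$. Taking expectations and summing gives
$\bar p_N\ge M\tau-2W/N$. Next, $|v_j+M\tau|\le2W$ and
$|v_j+M\tau|^2\ge|v_j|^2-2WM\tau$. Applying \eqref{eq:mom} conditionally, summing
over $j<N$ and using Jensen's inequality, we get
\[
K\bar p_N^{\,2}\le4W\bar p_N+2WM\tau+W^2/N .
\]
For large $N$, divide by $\bar p_N$ and insert its lower bound on both sides.
Letting $N\to\infty$ yields $KM\tau\le6W$.

\emph{Step 5. Concealing the random gain.}
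Choose admissible data and $\sigma_0\ge t_{k_0}$ with $|v(\sigma_0)|\ge7W/8$. We
keep these data on $[0,\sigma_0)$. Put
\[
p_*:=\frac{4W}K,\qquad T_0:=\Bigl(\frac\nu{Dp_*}\Bigr)^{1/n},\qquad
H:=\max\{\tau,T_0\},\qquad T:=\frac{KH}{16}.
\]
On $[\sigma_0,\sigma_0+T)$ we take $F=0$ and construct the gain and the noise on
consecutive blocks $[\sigma_i,\sigma_{i+1})$.

Suppose that $\sigma_i<\sigma_0+T$ and the data on $[0,\sigma_i)$ have been
defined as functions of $\zeta_0,\dots,\zeta_{i-1}$. Consider the fictitious
continuation of the closed loop from $\sigma_i$ in which the samples are exact
and $\zeta$ is replaced by $1$. In it, $\dot v=\tilde u$, and the remaining
coordinates have gain $\gm$. Let $\hat e$ and $\hat u$ be its error and input, and
let $P_i(t):=\int_{\sigma_i}^t\mu\gm\pi\hat u(\sigma)\dd\sigma$. Define
$\sigma_{i+1}$ as the earliest of
\begin{enumerate}[label=(S\arabic*)]
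\item\label{s1} the first time at which $|P_i|=p_*$, if there is one,
\item\label{s2} the first sampling time strictly greater than $\sigma_i+T_0$,
\item\label{s3} the time $\sigma_0+T$.
\end{enumerate}
Then $\sigma_{i+1}>\sigma_i$, and both $P_i$ and $\sigma_{i+1}$ are functions of
$\zeta_0,\dots,\zeta_{i-1}$ only.

In the actual loop we use $\zeta_i$ on $[\sigma_i,\sigma_{i+1})$, and at the
sampling times in this block we set $\nu_k:=\hat e(t_k)-e(t_k)$. The controller
then receives the samples of the fictitious loop, so $u=\hat u$ on the block.

This noise is admissible. Indeed, $e-\hat e$ is nonzero only in the coordinates
selected by $\pi$. There its $n$-th derivative is $(\zeta_i-1)P_i$, and its lower
derivatives vanish at $\sigma_i$. By \ref{s2}, each sampling time in the block
satisfies $t_k-\sigma_i\le T_0$. With \ref{s1} and \eqref{eq:zeta} we get
\[
\|\nu_k\|\le Dp_*T_0^{\,n}=\nu .
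\]
If $\nu=0$, the only possible sampling time in the block is $\sigma_i$, where
$\chi(e)=\chi(\hat e)$. The construction therefore also applies to controllers
that receive the whole state, as do Steps~1--4 for $\nu=0$.

The number of blocks is finite for every sequence of outcomes. Otherwise, all but
finitely many blocks would lie in one sampling interval and end by \ref{s1}. This
is impossible, because the input on that interval is one integrable function. As
each $\zeta_i$ has two values, K\H{o}nig's lemma shows that the number of blocks
is bounded. All expectations below are thus finite sums.

The blocks that end by \ref{s2} are longer than $T_0$ and end at distinct sampling
times. Hence there are at most $T/H+1$ of them.

\emph{Step 6. The mean of $v$ changes slowly.}
Fix $t\in[\sigma_0,\sigma_0+T]$. Let now $p_i:=P_i(\min\{t,\sigma_{i+1}\})$ if the
$i$-th block exists and $\sigma_i<t$, and $p_i:=0$ otherwise. Then $p_i$ is a
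function of $\zeta_0,\dots,\zeta_{i-1}$, and
\[
v(t)=v(\sigma_0)+\sum_i\zeta_ip_i .
\]
Each partial sum is a value of $v$ for admissible data, so it has modulus at most
$W$. Applying \eqref{eq:mom} conditionally and summing gives
\begin{equation}\label{eq:energy}
\frac{W^2}4\ge W^2-|v(\sigma_0)|^2\ge\Ex\sum_i\bigl(K|p_i|^2-2W|p_i|\bigr).
\end{equation}
The expression $K|p_i|^2-4W|p_i|$ is at least $-4W^2/K$, and it vanishes if
$|p_i|\in\{0,p_*\}$. It can be nonzero only for blocks that end by \ref{s2} and
for the last block that begins before $t$. There are at most
$T/H+2=K/16+2\le K/8$ such blocks. So \eqref{eq:energy} yields
\[
\frac{W^2}4\ge2W\,\Ex\sum_i|p_i|-\frac{W^2}2,
\qquad\text{that is,}\qquad \Ex\sum_i|p_i|\le\frac{3W}8 .
\]
Since $\Ex(\zeta_ip_i)=\Ex p_i$, we conclude that
$|\Ex v(t)-v(\sigma_0)|\le3W/8$.

\emph{Step 7. Conclusion.}
Let $\theta:=v(\sigma_0)/|v(\sigma_0)|$ and
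$x(t):=\operatorname{Re}\bigl(\bar\theta\,\Ex\,\pi e(t)\bigr)$. On
$[\sigma_0,\sigma_0+T]$ we have $|x|\le R$ and, by Step~6, $x^{(n)}\ge W/2$. The
$n$-th difference of $x$ with step $T/n$ is therefore at least $(W/2)(T/n)^n$ and
at most $2^nR$. Thus
\[
R\ge\frac W2\Bigl(\frac{KH}{32n}\Bigr)^n .
\]
By Step~4, $WH^n\ge W\tau^n\ge KM\tau^r/6$. By the definition of $T_0$,
$WH^n\ge WT_0^{\,n}=K\nu/(4D)$. With \eqref{eq:zeta} we arrive at
\[
R\ge\frac{K^r}{12\,(32n)^n}\max\Bigl\{M\tau^r,\frac\nu D\Bigr\}
\ge\Bigl(\frac\kappa{512\,r}\Bigr)^r\max\Bigl\{M\tau^r,\frac{\vartheta\nu}\kappa\Bigr\}
=(512\,r)^{-r}\cA .
\]
This proves the theorem. \qed

\section{Proof of Corollary~\ref{cor:init}}\label{app:init}
\emph{Step 1. Choice of $b_1$.}
Let $\mathcal P$ be the set of $\R^m$-valued polynomials $P$ of degree at most $n$
with $\|P(0)\|\le\psi(0)-2\delta_0$ and $\max_{j\le n}\|P^{(j)}(0)\|\le b_0+1$.
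These polynomials have a common Lipschitz constant on $[0,1]$. So there is
$t'\in(0,1]$ with $\|P\|\le\psi-\delta_0$ on $[0,t']$ for all $P\in\mathcal P$.
Fix a smooth $\phi:\Rp\to[0,1]$ which equals $1$ near $0$ and vanishes on
$[t',\infty)$. Let $b_1\ge b_0$ be a common bound for the derivatives of order
$0,\dots,r$ of all $\phi P$ with $P\in\mathcal P$.

\emph{Step 2. Construction of $w$.}
On $[0,t_n)$ the input is zero. As long as $\max_{j\le n}\|e^{(j)}\|\le b$, each
$e^{(j)}$ changes there at a rate of at most $\max\{b,M\}$. Since $b\ge b_0+1$,
for small $\tau$ every maximal solution exists on $[0,t_n]$ and satisfies
$\|e^{(r)}\|\le M$ there.

Let $P$ be the polynomial of degree at most $n$ with $P(t_k)=z_k$ for
$k=0,\dots,n$. At these nodes it differs from the Taylor polynomial of $e$ at $0$
by at most $M(n\tau)^r/r!+\nu$. Rescale time by $\tau$ and apply Lagrange's
formula. This gives a constant $c$, depending only on $r$, with
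\begin{equation}\label{eq:interp}
\|e^{(j)}(0)-P^{(j)}(0)\|\le c\,\tau^{-j}(M\tau^r+\nu),\qquad j=0,\dots,n .
\end{equation}
Hence $P\in\mathcal P$ if $\tau$ and $\nu/\tau^n$ are small. Put $w:=\phi P$. The
feedback first needs $w$ at time $t_n$, when $w$ is known.

\emph{Step 3. Application of Theorem~\ref{thm:up}.}
Fix a maximal solution and the corresponding $w$. As long as the derivatives of
$e-w$ of order $0,\dots,n$ are bounded by $1$, those of $e$ are bounded by $b$. So
$e-w$ satisfies \eqref{eq:err} with $M+b_1$ in place of $M$. We apply
Theorem~\ref{thm:up} to the reference $\yr+w$, with $(1,M+b_1)$ in place of
$(b,M)$. By \eqref{eq:interp},
$\varepsilon_0\le2^rc\,(c_r\kappa)^n(M\tau^r+\nu)$. Therefore, with $C$ depending
only on $r$,
\[
B\le C\max\{(M+b_1)(\kappa\tau)^r,\ \vartheta\kappa^n\nu\},\qquad
\lambda^nB\le C\max\{(M+b_1)\kappa\tau,\ \vartheta\nu/\tau^n\}.
\]
If $\tau$ and $\nu/\tau^n$ are small, then $\max\{1,(2\lambda)^n\}B\le1$ and
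$B<\min\{\delta_0,\psi_{\min}\}$. The theorem gives $\|e-w\|_\infty\le B$. Since
$\|w\|\le\psi-\delta_0$ on $[0,t']$ and $w=0$ afterwards, \eqref{eq:obj} follows.
\qed

\end{document}
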